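\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ap}{Assumption}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\nn}{\mathbb N}
\newcommand{\rr}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\BB}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\WW}{\mathcal W}
\newcommand{\PPP}{\mathscr P}
\newcommand{\mm}{\mathfrak m}
\newcommand{\be}{\mathbf e}
\newcommand{\dd}{\mathrm d}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\allowdisplaybreaks

\begin{document}

\title[Sharp Error Bounds of MEMs for SODEs with Superlinear Noise]
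{Sharp Non-asymptotic Error Bounds of Explicit Modified Euler Methods for Non-contractive SODEs with Superlinear Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the Wasserstein-1 distance between the law of an explicit modified Euler method (MEM) and the invariant measure of an elliptic SODE whose drift and diffusion may both grow superlinearly. No monotonicity or contractivity is assumed. For bounded noise, our theorem removes the logarithm from the $O(\tau|\ln\tau|)$ bound of Liu, Wang, Wu, and Zhang. For noise of critical growth, where the invariant measure may be heavy-tailed, it gives the exact order. If the drift has degree $\gamma$, coercivity holds for the $p$-th moment, and the coefficients are tamed or projected at radius $\tau^{-1/\theta}$, the order is $\min\{1,\,p/\theta,\,(p+\gamma-2)/\theta\}$, with matching lower bounds in every dimension $d\ge2$. With the best radius, order one is thus guaranteed exactly when $p\ge\gamma-1$, so second moments suffice for cubic drifts. Below this threshold we give a MEM of strictly higher order, always above $1/2$.
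\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the approximation of the invariant measure $\pi$ of the stochastic ordinary differential equation (SODE)
\begin{align}\label{SDE}
\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\quad t>0,
\end{align}
in $\rr^d$, driven by an $m$-dimensional Wiener process $W$. The drift may grow like $|x|^\gamma$ with $\gamma>1$, and stability comes from the coercivity condition
\begin{align}\label{coe}
2\<x,b(x)\>+(p-1)\|\sigma(x)\|^2\le K-K^{-1}|x|^{\gamma+1},\quad x\in\rr^d,
\end{align}
for some $p\ge2$. This allows $\|\sigma\|^2$ to be as large as $|x|^{\gamma+1}$, which we call critical growth. In that case $p$ measures the strength of the drift against the noise, and $\pi$ typically has only finitely many moments.

For regular coefficients and smooth test functions, the Euler--Maruyama scheme with step-size $\tau$ has a bias of order one \cite{TT90,MST10}. In the Wasserstein-1 ($\WW_1$) distance, order one up to a logarithm was proved in \cite{PP23} for Lipschitz coefficients and multiplicative noise. Superlinear coefficients make the moments of this scheme diverge \cite{HJK11}. The usual explicit remedies are taming \cite{HJK12,Sab16} and projection \cite{BIK16}.

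Long-time results for such schemes fall mainly into two groups. The first allows superlinear, possibly degenerate, noise but assumes that the equation is contractive. Order one is then known for smooth test functions and large $p$ \cite{PWW24,LL25}. For instance, \cite[Theorem 3.5]{LL25} treats $C_b^4$ test functions and needs moments of order at least $\max\{5\gamma-4,4\gamma+1\}$. For an adaptive scheme, order $1/2$ in Wasserstein distances is obtained in \cite{WHL26}.

The second group asks for contractivity at large distances only. For additive noise, order one in $\WW_1$ is proved in \cite{NNZ25}. Orders up to $1/2$ for other tamed and truncated schemes appear in \cite{LMY25,HL25}. The work closest to ours is by Liu, Wang, Wu, and Zhang \cite{LWWZ}. They introduced a class of modified Euler methods (MEMs) $(Y_n)$, containing a tamed method (TEM) and a projected method (PEM), and proved in \cite[Theorem 2.3]{LWWZ} that
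\begin{align}\label{old}
\WW_1(\LL(Y_n),\pi)\le C_*e^{-\lambda\tau n}+C^*\tau|\ln\tau|.
\end{align}
They assume $C^3$ coefficients, global monotonicity, contractivity at infinity, and $\lambda_0^2I\le\sigma\sigma^T\le\lambda_0^{-2}I$. The last condition makes $\sigma$ bounded, so \eqref{old} does not apply to superlinear noise.

Our main result, Theorem \ref{thm-main}, drops monotonicity, contractivity at infinity, and the boundedness of $\sigma$. It needs only $C^2$ coefficients, and it gives
\begin{align}\label{new}
\WW_1(\LL(Y_n),\pi)\le C(1+\ee|Y_0|)e^{-\lambda\tau n}+C\tau^\kappa
\end{align}
with an explicit $\kappa$. Under the hypotheses of \cite{LWWZ}, $\kappa=1$ (Corollary \ref{cor-old}). For noise of critical growth in all directions, $\kappa$ depends on $p$ and on the radius $\tau^{-1/\theta}$ at which the scheme modifies the coefficients. For $\gamma\ge2$ the values are as follows.
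\begin{center}
\smallskip
\begin{tabular}{lcccc}
\hline
scheme & $\theta$ & $\kappa$ & $\gamma=3,\,p=2$ & $\gamma=5,\,p=2$\\
\hline
TEM of \cite{LWWZ} & $4\gamma-4$ & $1\wedge(p/\theta)$ & $1/4$ & $1/8$\\
PEM of \cite{LWWZ} & $2\gamma$ & $1\wedge(p/\theta)$ & $1/3$ & $1/5$\\
rescaled TEM, PEM & $\gamma-1$ & $1\wedge(p/\theta)$ & $1$ & $1/2$\\
SEM ($p<\gamma-1$) & $2\gamma-3$ & $(p+\gamma-2)/\theta$ & -- & $5/7$\\
\hline
\end{tabular}
\smallskip
\end{center}
The first three rows are the exact worst-case orders when $d\ge2$ (Theorem \ref{thm-sharp}). Hence, under \eqref{coe} alone, the bound \eqref{old} can fail for the two schemes of \cite{LWWZ}. A change of radius restores order one precisely when $p\ge\gamma-1$. The last row concerns a slowed Euler method (SEM), which does better below this threshold (Theorem \ref{thm-slow}).

Three points distinguish the analysis. First, no moment can be spared. We use the Poisson equation, as in \cite{MST10,FSX19,LL25}, estimate its solution at the natural scale of each point, and discard the far region by a sign argument. Second, for a Lipschitz test function this solution need not have bounded third derivatives, which normally costs a logarithm. We replace such a bound by a maximal function and integrate it against $\pi$ instead of the numerical measure. Third, the lower bound is in general larger than the contribution of the tail of $\pi$. Informally, excursions to a large radius are very short, but the direction from which they return affects the bulk of $\pi$. What matters is therefore their frequency.

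Section \ref{sec2} states the assumptions and results. Section \ref{sec3} contains moment, ergodicity, and regularity estimates. The upper bounds are proved in Section \ref{sec4} and the lower bounds in Section \ref{sec5}.

\section{Settings and main results}\label{sec2}

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the Hilbert--Schmidt norm, and $B(x,r)$ for closed balls, with $B_r=B(0,r)$. Put
\[
\nu=\gamma-1,\qquad V(x)=(1+|x|^2)^{1/2},\qquad a=\sigma\sigma^T,\qquad L=b\cdot\nabla+\tfrac12a:D^2 .
\]
The function $V$ is $1$-Lipschitz. For a signed measure $\mu$, let $\|\mu\|_V=\int V\dd|\mu|$. The total variation distance $\tv$ takes values in $[0,1]$. By Kantorovich duality, $\WW_1(\mu,\mu')$ is the supremum of $\mu(\phi)-\mu'(\phi)$ over $1$-Lipschitz $\phi$, so $\WW_1(\mu,\mu')\le\|\mu-\mu'\|_V$. Constants $C,c>0$ depend only on $d$, $m$, the constants in the assumptions, and auxiliary exponents. They never depend on $\tau$, $n$, $x$, or a $1$-Lipschitz test function.

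\begin{ap}\label{A1}
The coefficients are $C^2$, and there are $\gamma>1$, $\delta\ge0$, and $K\ge1$ such that, for $k=0,1,2$,
\[
|D^kb|\le KV^{\gamma-k+k\delta},\qquad |D^k\sigma|\le KV^{\frac{\gamma+1}2-k+k\delta},\qquad a\ge K^{-1}V^{\gamma+1-\delta}I .
\]
\end{ap}

The case $\delta=0$ describes noise of critical growth in all directions. A large $\delta$ accommodates any polynomial upper bounds on the derivatives and any inverse polynomial lower bound on $a$.

\begin{ap}\label{A2}
Condition \eqref{coe} holds for a real number $p\ge2$.
\end{ap}

These assumptions give a unique global solution of Eq.~\eqref{SDE}, with semigroup $(P_t)$. We write a MEM as
\begin{align}\label{MEM}
Y_{n+1}=Y_n+\tau\hat b(Y_n)+\hat\sigma(Y_n)(W_{(n+1)\tau}-W_{n\tau}),
\end{align}
where $\hat b,\hat\sigma$ are measurable and depend on $\tau$, and $Y_0$ is independent of $W$. Its transition kernel is denoted by $Q$. The schemes of \cite{LWWZ} are built from a map $\PPP$ and coefficients $b_\tau,\sigma_\tau$. They correspond to
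\begin{align}\label{dict}
\hat b(x)=\tau^{-1}(\PPP(x)-x)+b_\tau(\PPP(x)),\qquad\hat\sigma(x)=\sigma_\tau(\PPP(x)).
\end{align}
Fix $\theta\ge\nu$ and $A>0$, and set
\[
R=(A\tau)^{-1/\theta}.
\]
The next two conditions are required for all sufficiently small $\tau$.

\begin{ap}\label{A3}
On $B_R$, $|\hat b-b|\le K\tau V^{\gamma+\theta}$ and $\|\hat\sigma-\sigma\|\le K\tau V^{\frac{\gamma+1}2+\theta}$.
\end{ap}

\begin{ap}\label{A4}
For all $x\in\rr^d$,
\[
2\<x,\hat b(x)\>+(p-1)\|\hat\sigma(x)\|^2+\tau|\hat b(x)|^2\le K-K^{-1}|x|^2(|x|\wedge R)^{(\nu-\delta)_+}.
\]
\end{ap}

\begin{ex}\label{ex}
Let $\chi(x)=(1+A\tau|x|^\theta)^{-\nu/\theta}$, and let $\Pi$ be the radial projection onto $B_R$.
\begin{enumerate}
\item \textbf{TEM:} $\hat b=\chi b$ and $\hat\sigma=\chi\sigma$.
\item \textbf{PEM:} $x+\tau\hat b(x)=\Pi x+\tau b(\Pi x)$ and $\hat\sigma(x)=\sigma(\Pi x)$.
\item \textbf{SEM:} $\hat b=\chi b$ and $\hat\sigma=\sqrt\chi\,\sigma$.
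\end{enumerate}
The TEM and PEM of \cite{LWWZ} have $A=1$, with $\theta=4\nu$ and $\theta=2\gamma$ respectively. A step of the SEM is, in law, an Euler step of length $\tau\chi(x)$. This resembles adaptive methods \cite{FG20}, but here every step is counted as having length $\tau$.

We call $(\theta,A)$ \emph{admissible} if $\theta>\nu$, or if $\theta=\nu$ and $A\ge A_0$, with $A_0$ from Lemma \ref{lm-ex}. By that lemma, all three schemes then satisfy Assumptions \ref{A3} and \ref{A4}.
\end{ex}

The order of convergence is governed by
\begin{align}\label{beta}
\beta=p-(2-\gamma)_+-11\delta .
\end{align}

\begin{thm}\label{thm-main}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\kappa\in(0,1]$ satisfy $\kappa\theta<\beta$. There are $C,\lambda,\tau_0>0$ with the following property. For $\tau\le\tau_0$, Eq.~\eqref{SDE} and the MEM \eqref{MEM} have unique invariant probability measures $\pi$ and $\pi_\tau$, we have $\WW_1(\pi_\tau,\pi)\le C\tau^\kappa$, and
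\begin{align}\label{main}
\WW_1(\LL(Y_n),\pi)\le C(1+\ee|Y_0|)e^{-\lambda\tau n}+C\tau^\kappa,\quad n\in\nn .
\end{align}
\end{thm}

\begin{cor}\label{cor-old}
Under the hypotheses of \cite[Theorem 2.3]{LWWZ}, the bound \eqref{main} holds with $\kappa=1$ for all $\tau\in(0,1)$.
\end{cor}

For the tamed and projected methods, the endpoint $\kappa\theta=\beta$ is attained and cannot be passed.

\begin{thm}\label{thm-sharp}
Consider either the TEM or the PEM, and put $\kappa_*=\min\{1,\beta/\theta\}$.
\begin{enumerate}
\item If Assumptions \ref{A1} and \ref{A2} hold, $\beta>0$, and $(\theta,A)$ is admissible, then the conclusions of Theorem \ref{thm-main} hold with $\kappa=\kappa_*$.
\item Let $d=m\ge2$, $\delta=0$, $\gamma>1$, $p\ge2$, $\theta\ge\nu$, and $\kappa>\kappa_*$. Let $A>0$ be arbitrary if $\theta>\nu$, and sufficiently large if $\theta=\nu$. Then there is an equation with smooth coefficients, satisfying Assumptions \ref{A1} and \ref{A2}, for which $(\theta,A)$ is admissible and
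\[
\limsup_{\tau\to0}\tau^{-\kappa}\WW_1(\pi_\tau,\pi)=\infty .
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm-slow}
Let Assumptions \ref{A1} and \ref{A2} hold with $\delta=0$ and $p<\gamma-1$. For the SEM with $A=1$ and $\theta=2\gamma-3$, the conclusions of Theorem \ref{thm-main} hold with
\[
\kappa=\frac{p+\gamma-2}{2\gamma-3}>\max\Big\{\frac12,\frac p{\gamma-1}\Big\}.
\]
\end{thm}

\begin{rk}
(1) If $\|\sigma(x)\|^2=o(|x|^{\gamma+1})$, then \eqref{coe} for $p=2$ implies \eqref{coe} for every $p$. The TEM and PEM then have order one for every $\delta$.

(2) The double-well equation $\dd X=(X-|X|^2X)\dd t+\varsigma(1+|X|^2)\dd W$ with $m=d$ has $\gamma=3$ and $\delta=0$. With $\theta=2$, both schemes have order one whenever $0<d\varsigma^2<2$. This is the whole range in which \eqref{coe} holds with $p=2$.

(3) We make no claim that the factor $11$ in \eqref{beta} is optimal, that $\kappa_*$ is optimal for $d=1$, or that the SEM is the best MEM for $p<\gamma-1$.
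\end{rk}

\section{Estimates of MEMs and Poisson Equation}\label{sec3}

From now on Assumptions \ref{A1} and \ref{A2} are in force, as are Assumptions \ref{A3} and \ref{A4} except where we verify them. We take $\tau$ so small that $\tau\le1/16$ and $R\ge4$.

\subsection{Moment Estimates}

\begin{lm}\label{lm-lya}
Let $0<s\le p$ and $\omega=(V\wedge R)^{(\nu-\delta)_+}$. Then
\begin{align}\label{lya}
LV^s\le C-cV^{s+\nu},\qquad QV^s\le V^s-c\tau\omega V^s+C\tau .
\end{align}
\end{lm}

\begin{proof}
The first bound follows from \eqref{coe} and
\[
LV^s=\tfrac s2V^{s-2}\big(2\<x,b\>+\|\sigma\|^2+(s-2)V^{-2}|\sigma^Tx|^2\big).
\]
For $q\ge2$, a vector $z$, and a matrix $\Sigma$, let $g(t)=\ee V(z+\Sigma W_t)^q$. The same formula and H\"older's inequality give $g'\le\frac12q(q-1)\|\Sigma\|^2g^{1-2/q}$, that is, $(g^{2/q})'\le(q-1)\|\Sigma\|^2$. Hence
\begin{align}\label{gauss}
(QV^q)^{2/q}\le V^2+\tau\big(2\<x,\hat b\>+(q-1)\|\hat\sigma\|^2+\tau|\hat b|^2\big).
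\end{align}
Take $q=p$. By Jensen's inequality and Assumption \ref{A4}, $QV^s\le V^s(1+y)^{s/2}$ with $y=-c\tau\omega+C\tau V^{-2}\ge-1$. Outside a fixed ball, $y\le-c\tau\omega/2$ and $(1+y)^{s/2}\le1+\min\{1,s/2\}y$. Inside that ball, $(1+y)^{s/2}\le1+C\tau$ and $\omega V^s\le C$.
\end{proof}

\begin{lm}\label{lm-ex}
There are $p'>p$ and $A_0$, depending only on $d,m,\gamma,p,K$, with the following property. If $\theta>\nu$ or $A\ge A_0$, then the schemes of Example \ref{ex} satisfy Assumptions \ref{A2}--\ref{A4} with $p'$ in place of $p$ and a larger $K$.
\end{lm}

\begin{proof}
Since $\|\sigma\|^2\le CV^{\gamma+1}$, \eqref{coe} persists for some $p'>p$ with a larger constant. Assumption \ref{A3} holds because $0\le1-\sqrt\chi\le1-\chi\le A\tau|x|^\theta$ and $\Pi x=x$ on $B_R$.

The number $\tau R^\nu=A^{-\nu/\theta}\tau^{1-\nu/\theta}$ can be made as small as we wish, by the choice of $\tau$ if $\theta>\nu$ and of $A_0$ if $\theta=\nu$. Moreover,
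\begin{align}\label{chi}
\tfrac12(|x|\wedge R)^\nu\le\chi(x)|x|^\nu\le(|x|\wedge R)^\nu .
\end{align}
For the TEM and SEM, the left side of Assumption \ref{A4} is therefore at most
\[
\chi\big(C-c|x|^{\gamma+1}+C\tau R^\nu|x|^{\gamma+1}\big)\le C-c'|x|^2(|x|\wedge R)^\nu .
\]
For the PEM, put $z=\Pi x$, so that $|z|=|x|\wedge R$. In the same way,
\[
|z+\tau b(z)|^2+(p'-1)\tau\|\sigma(z)\|^2\le(1-c\tau|z|^\nu)|z|^2+C\tau\le(1-c\tau|z|^\nu)|x|^2+C\tau .
\]
Thus Assumption \ref{A4} holds with the exponent $\nu$, and hence with $(\nu-\delta)_+$.
\end{proof}

\subsection{Ergodicity}

We use Harris' theorem in the following form. The proof is that of Hairer and Mattingly \cite{HM11}.

\begin{lm}\label{lm-harris}
Let $P$ be a Markov kernel with $PV\le V/4+K_0$. Suppose that, for some $\alpha>0$, $\tv(P(x,\cdot),P(y,\cdot))\le1-\alpha$ whenever $V(x)+V(y)\le8K_0$. Then $P$ has a unique invariant probability measure $\mu$, and $\|P^n(x,\cdot)-\mu\|_V\le C\varrho^nV(x)$, where $C$ and $\varrho<1$ depend only on $\alpha$ and $K_0$.
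\end{lm}

\begin{proof}
Put $\epsilon=\alpha/(2K_0)$ and $S=V(x)+V(y)$. Then
\[
\|P(x,\cdot)-P(y,\cdot)\|_{1+\epsilon V}\le2\tv(P(x,\cdot),P(y,\cdot))+\epsilon(S/4+2K_0).
\]
This is at most $2-\alpha+\epsilon S/4$ if $S\le8K_0$, and at most $2+\epsilon S/2$ otherwise. In both cases it is at most $\varrho(2+\epsilon S)$ for some $\varrho<1$. Integrating against the positive and negative parts of a measure of zero mass shows that $P$ contracts its norm $\|\cdot\|_{1+\epsilon V}$ by $\varrho$. Banach's fixed point theorem completes the proof.
\end{proof}

\begin{prop}\label{prop-erg}
For small $\tau$, the invariant measures $\pi$ and $\pi_\tau$ exist and are unique. They satisfy
\begin{gather}
\|P_t(x,\cdot)-\pi\|_V\le Ce^{-\lambda t}V(x),\qquad\|Q^n(x,\cdot)-\pi_\tau\|_V\le Ce^{-\lambda\tau n}V(x),\label{erg}\\
\pi(V^{p+\nu})+\pi_\tau(\omega V^p)\le C.\label{mom}
\end{gather}
\end{prop}

\begin{proof}
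By \eqref{lya}, $P_tV\le e^{-ct}V+K_0$ and $Q^nV\le e^{-c\tau n}V+K_0$ for some $K_0$. Fix $T\ge2$ with $e^{-cT}\le1/4$, and put $R_0=8K_0$.

The parabolic Harnack inequality \cite{KS81} gives $\alpha>0$ such that $u(2,x)\ge\alpha u(1,0)$ on $B_{R_0}$ for every nonnegative solution of $\partial_tu=Lu$ in $(0,3)\times B_{R_0+1}$. Apply it to the semigroup killed outside a large ball, and let the ball grow. We obtain
\begin{align}\label{minor}
P_t(x,\cdot)\ge\alpha P_{t-1}(0,\cdot),\quad x\in B_{R_0},\ t\ge2 .
\end{align}
Lemma \ref{lm-harris} for $P_T$ yields the first part of \eqref{erg}.

We transfer \eqref{minor} to the scheme by freezing the coefficients over the last few steps, in the spirit of \cite{FP10}. Let $n=\lceil T/\tau\rceil$, and start $X$ and $Y$ at $x\in B_{R_0}$ with the same noise. The processes $V(X_t)-Ct$ and $V(Y_j)-Cj\tau$ are supermartingales. Hence, for a fixed large $R_1$, both $X$ and $Y$ stay in $B_{R_1}$ up to time $n\tau$ with probability at least $1-\alpha/16$.

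Compose $b,\sigma,\hat b,\hat\sigma$ with the projection onto $B_{R_1}$. The first two become globally Lipschitz, and the last two differ from them by $O(\tau)$. The usual Gronwall argument bounds the mean-square error of the modified pair by $C\tau$. Consequently, for a fixed large $H$, with probability at least $1-\alpha/8$,
\begin{align}\label{close}
X_{n\tau},Y_n\in B_{R_1}\quad\text{and}\quad|X_{n\tau}-Y_n|\le H\sqrt\tau .
\end{align}

Let $G_k(y,\cdot)=\NN(y,k\tau a(y))$. For $y\in B_{R_1}$ and all $z$, Pinsker's inequality for Gaussian laws gives
\[
\tv\big(Q(z,\cdot),\NN(z,\tau a(y))\big)\le C(\sqrt\tau+|z-y|);
\]
the bound is trivial when $|z-y|\ge1$. Summing it along the random walk $y+\sigma(y)W_{j\tau}$, we get $\tv(Q^k(y,\cdot),G_k(y,\cdot))\le Ck^{3/2}\sqrt\tau$. If also $z\in B_{R_1}$ and $|y-z|\le H\sqrt\tau$, then $\tv(G_k(y,\cdot),G_k(z,\cdot))\le CH(k^{-1/2}+\sqrt\tau)$. Choose $k$ large and then $\tau$ small. By \eqref{close},
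\[
\tv\big(Q^{n+k}(x,\cdot),P_{n\tau}G_k(x,\cdot)\big)\le\alpha/4 .
\]
Together with \eqref{minor}, this gives $\tv(Q^{n+k}(x,\cdot),Q^{n+k}(x',\cdot))\le1-\alpha/2$ for $x,x'\in B_{R_0}$. Since $(n+k)\tau$ is bounded, Lemma \ref{lm-harris} for $Q^{n+k}$ yields the second part of \eqref{erg}.

Finally, \eqref{lya} gives $c\tau\sum_{j<n}Q^j(\omega V^p)(0)\le1+C\tau n$ for every $n$. Divide by $\tau n$, truncate $\omega V^p$, and let $n\to\infty$ to bound $\pi_\tau(\omega V^p)$. The same argument in continuous time bounds $\pi(V^{p+\nu})$.
\end{proof}

\subsection{Regularity of Poisson Equation}\label{sec-poisson}

Fix $s$ with $(2-\gamma)_+<s<1$, so that $s+\nu>1$. Let $\phi$ be $1$-Lipschitz with $\pi(\phi)=0$; then $|\phi|\le CV$. Define
\[
\psi=\int_0^\infty P_t\phi\,\dd t .
\]

We recall some facts from \cite[Theorems 6.13, 9.1, 9.11, and 9.19]{GT}. On a ball, the Dirichlet problem for a uniformly elliptic operator $\bar L=\bar b\cdot\nabla+\frac12\bar a:D^2$ with Lipschitz coefficients has a classical solution for every Lipschitz right side $f$ and continuous boundary data. If $\bar Lv=f$ in $B_1$ and $1<q<\infty$, then
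\begin{align}
\|v\|_{W^{2,q}(B_{3/4})}&\le C(\|v\|_{L^\infty}+\|f\|_{L^q}),\label{W2}\\
\|v\|_{W^{3,q}(B_{1/2})}&\le C(\|v\|_{L^\infty}+\|f\|_{W^{1,\infty}}).\label{W3}
\end{align}
The second bound is the interior estimate for the differentiated equation. If $v=0$ on $\partial B_1$, then $\|v\|_{L^\infty}\le C\|f\|_{L^d}$. These constants depend only on $d$, $q$, the ellipticity constant, and the $W^{1,\infty}$ norms of the coefficients.

\begin{lm}\label{lm-psi}
The measure $\pi$ is absolutely continuous. The function $\psi$ is $C^2$, solves $L\psi=-\phi$, and satisfies
\begin{align}\label{Dpsi}
|D^k\psi|\le CV^{s-k+3k\delta},\quad k=0,1,2 .
\end{align}
There is a Borel function $M:\rr^d\to[0,\infty]$ such that, for $\eta\in(0,1)$, $r=V(x)$, and $|y-x|\le r/2$,
\begin{align}
|D^2\psi(y)-D^2\psi(x)|&\le C_\eta r^{s-2+9\delta}(|y-x|/r)^{1-\eta},\label{hold}\\
|D^2\psi(y)-D^2\psi(x)|&\le M(x)\,r^{s-3+9\delta}|y-x|,\label{lip}
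\end{align}
and
\begin{align}\label{M}
\pi(V^kM)\le C_k,\quad k<p+\nu .
\end{align}
\end{lm}

\begin{proof}
\emph{Step 1: growth.} By \eqref{erg}, the integral defining $\psi$ converges locally uniformly, so $\psi$ is continuous and $|\psi|\le CV$. The process $\psi(X_t)+\int_0^t\phi(X_u)\dd u$ is a martingale. By optional stopping, $\psi$ agrees in each ball with the classical solution of $Lv=-\phi$ that has the same boundary values. Thus $\psi\in C^2$ and $L\psi=-\phi$.

By \eqref{lya} and $s+\nu>1$, there are a ball and a constant $C_1$ such that $|\psi|\le C_1V^s$ in the ball, while $C_1LV^s<-|\phi|$ and $LV^2\le0$ outside it. For $\epsilon>0$, the function $v=\pm\psi-C_1V^s-\epsilon V^2$ tends to $-\infty$ at infinity. It has no maximum outside the ball, because $Lv>0$ there. Hence $v\le0$, and $\epsilon\to0$ gives $|\psi|\le C_1V^s$.

\emph{Step 2: rescaling.} Fix $x_0$ and put $r=V(x_0)$. For a small constant $c_0$, let
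\[
t_0=c_0^2r^{-\nu-4\delta},\qquad\Gamma=(t_0a(x_0))^{1/2}.
\]
Then $|\Gamma|\le Cc_0r^{1-2\delta}\le r/4$ and $|\Gamma^{-1}|\le Cc_0^{-1}r^{-1+5\delta/2}$. In the variable $z\in B_1$, with $x=x_0+\Gamma z$, the operator $t_0L$ becomes $\bar L$ with
\[
\bar a=a(x_0)^{-1/2}a(x)a(x_0)^{-1/2},\qquad\bar b=t_0\Gamma^{-1}b(x).
\]
We have $\bar a(0)=I$ and $|D\bar a|\le Cr^{-\gamma-1+\delta}r^{\gamma+\delta}|\Gamma|\le Cc_0\le1/2$. Similarly $|\bar b|+|D\bar b|\le C$. The function $v(z)=\psi(x)$ solves $\bar Lv=-t_0\phi(x)$, and the right side has $W^{1,\infty}$ norm at most $Cr^{1-\nu}\le Cr^s$. So \eqref{W3} gives
\begin{align}\label{vW3}
\|v\|_{W^{3,q}(B_{1/2})}\le C_qr^s .
\end{align}
Sobolev embedding and the bound on $\Gamma^{-1}$ yield \eqref{Dpsi}.

\emph{Step 3: third derivatives.} The ellipsoid $E(x_0)=\{x_0+\Gamma z:|z|<1/2\}$ has volume at most $Cr^d$ and contains $B(x_0,cr^{1-3\delta})$. Therefore, for $r\ge1$, the shell $\Sigma_r=\{r\le V\le2r\}$ is covered by $Cr^{3d\delta}$ such ellipsoids with centres in $\Sigma_r$. Put $g=V^{3-s-9\delta}|D^3\psi|$. For $q\ge2d$, \eqref{vW3} gives
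\[
\int_{\Sigma_r}g^q\dd x\le C_qr^{d+3d\delta-3q\delta/2}\le C_qr^d,\qquad\text{hence}\qquad\int_{\{V\le r\}}g^q\dd x\le C_qr^d .
\]
Let $r=V(x)$ and $\rho=|y-x|\le r/2$. Morrey's inequality on $B(x,\rho)$ shows that
\[
|D^2\psi(y)-D^2\psi(x)|\le C_qr^{s-3+9\delta}\rho\Big(\rho^{-d}\int_{B(x,\rho)}g^q\Big)^{1/q}.
\]
Taking $q\ge d/\eta$ gives \eqref{hold}. Taking $q=2d$ gives \eqref{lip} with
\[
M(x)=C\sup_{0<\rho\le V(x)/2}\Big(\rho^{-d}\int_{B(x,\rho)}g^{2d}\Big)^{1/(2d)}.
\]
This use of maximal functions is classical; see \cite{Haj96}. By the Hardy--Littlewood maximal theorem,
\begin{align}\label{HL}
\int_{\{V\le r\}}M^q\dd x\le C_qr^d,\quad q>2d .
\end{align}

\emph{Step 4: integration against $\pi$.} We use a duality argument of the kind found in \cite{BKR01}. In the coordinates of Step 2, let $f$ be smooth and supported in $\{|z|<1/2\}$. Solve $\bar Lw=f$ in $B_1$ with zero boundary values. By the $L^\infty$ bound recalled above, \eqref{W2}, and Sobolev embedding, $\|w\|_{C^1(B_{3/4})}\le C\|f\|_{L^{2d}}$.

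Let $\zeta$ be a smooth cutoff equal to $1$ on $B_{1/2}$ and supported in $B_{3/4}$. Then $|\bar L(\zeta w)-f|\le C\|f\|_{L^{2d}}$, and $\bar L(\zeta w)$ has zero mean under $\pi$ by invariance. So the mean of $f$ is at most $C\|f\|_{L^{2d}}$ in absolute value. It follows that $\pi$ is absolutely continuous and that, for Borel $F\ge0$ and $E=E(x_0)$,
\[
\int_EF\,\dd\pi\le C\Big(|E|^{-1}\int_EF^{2d}\dd x\Big)^{1/(2d)}.
\]
Take $F=M^q$ with $q>1$, use \eqref{HL}, and sum over the covering of $\Sigma_r$. This gives $\int_{\Sigma_r}M^q\dd\pi\le C_qr^{5d\delta}$. By H\"older's inequality and \eqref{mom},
\[
\int_{\Sigma_r}V^kM\,\dd\pi\le C_qr^{k-(p+\nu)(1-1/q)+5d\delta/q}.
\]
The exponent is negative for large $q$. Summing over $r=1,2,4,\dots$ proves \eqref{M}.
\end{proof}

\section{Weak Convergence Analysis and Proof of Theorem \ref{thm-main}}\label{sec4}

We keep $s$, $\phi$, and $\psi$ as in Subsection \ref{sec-poisson}. Applied to $\psi$ over one step, It\^o's formula produces the time average of $\phi$ over that step. Since $\phi$ is only Lipschitz, this average can differ from the value at the grid point by order $\sqrt\tau$. We remove the difference with a corrector of Euler--Maclaurin type.

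Let $\mu_u=\NN(0,uI_m)$ for $u\ge0$, so that $\mu_0$ is the Dirac mass at $0$, and let $\bar\mu=\int_0^1\mu_u\dd u$. The function $J(u)=(1-e^{-u})^{-1}-u^{-1}$ is smooth on $[0,\infty)$, with $J(0)=1/2$, and it is bounded together with all its derivatives. Hence $e^{-|\xi|^2/2}J(|\xi|^2/2)$ is the Fourier transform of a real Schwartz function $\varphi$. The signed measure $\mm=\mu_0-\bar\mu+\varphi(w)\dd w$ has finite absolute moments, and its Fourier transform is $J(|\xi|^2/2)$. Therefore
\begin{align}\label{conv}
\mm-\mu_1*\mm=\mu_0-\bar\mu,\qquad\mm(\rr^m)=1/2 .
\end{align}
For $t>0$, define
\[
S_t(x)=\int_{\rr^m}\phi\big(x+\sqrt t\,\sigma(x)w\big)\,\mm(\dd w),\qquad\Psi_t=\psi+tS_t .
\]
Note that $|S_t|\le C(V+\sqrt t\,V^{(\gamma+1)/2})$.

We first study a single step of arbitrary length $t$ from a point $x$. Put $r=V(x)$. Suppose that a number $h$, a vector $\hat b$, and a matrix $\hat\sigma$ satisfy
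\begin{align}\label{step}
tr^\nu\le h\le C,\qquad|\hat b-b(x)|\le Chr^\gamma,\qquad\|\hat\sigma-\sigma(x)\|\le Chr^{(\gamma+1)/2}.
\end{align}
Set
\[
\ell=\sqrt t\,r^{(\gamma+1)/2},\quad Z_u=u\hat b+\hat\sigma W_u,\quad Y=x+Z_t,\quad\BB=\Big\{\sup_{u\le t}|Z_u|\ge r/8\Big\}.
\]
Then $(\ell/r)^2=tr^\nu\le h$ and $t|\hat b|\le C\ell^2/r$. Gaussian moment bounds give, for all $k\ge1$, $u\le t$, and events $\BB'\subset\BB$,
\begin{align}\label{Z}
\ee\sup_{u\le t}|Z_u|^k\le C_k\ell^k,\qquad\pp(\BB)\le C_k(\ell/r)^k,\qquad|\ee[Z_u(1-\1_{\BB'})]|\le C\ell^2/r .
\end{align}
In particular,
\begin{align}\label{L2}
\ee V(Y)^k\le C_kr^k,\qquad\ee|S_t(Y)|^2\le Cr^2,\qquad\ee|\Psi_t(Y)|^2\le Cr^{2s}.
\end{align}
The role of the third derivative of $\psi$ is played by
\[
N_t(x)=r^{3-s-9\delta}\sup_{|y-x|\le r/8}\frac{|D^2\psi(y)-D^2\psi(x)|}{|y-x|+\ell}.
\]
By \eqref{hold},
\begin{align}\label{N}
N_t(x)\le C_\eta(\ell/r)^{-\eta},\quad\eta\in(0,1).
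\end{align}

\begin{lm}\label{lm-step}
Under \eqref{step},
\[
|\Psi_t(x)-\ee\Psi_t(Y)-t\phi(x)|\le Cth\,r^{s+\nu+10\delta}(1+N_t(x)).
\]
\end{lm}

\begin{proof}
Let $T=t\wedge\inf\{u:|Z_u|\ge r/8\}$. By \eqref{Dpsi} and \eqref{Z},
\[
|\ee\psi(Y)-\ee\psi(x+Z_T)|\le Cr^s\pp(\BB)^{1/2}\le Cr^s(\ell/r)^4\le Cthr^{s+\nu}.
\]
Put $\hat a=\hat\sigma\hat\sigma^T$. It\^o's formula and $L\psi=-\phi$ give
\[
\psi(x)-\ee\psi(x+Z_T)=\int_0^t\ee\big[\1_{\{u<T\}}\big(\phi(x+Z_u)+F(Z_u)\big)\big]\dd u,
\]
where
\[
F(z)=(b(x+z)-\hat b)\cdot\nabla\psi(x+z)+\tfrac12(a(x+z)-\hat a):D^2\psi(x+z).
\]
For $|z|\le r/8$, Assumption \ref{A1}, \eqref{step}, and \eqref{Dpsi} yield
\begin{align*}
|b(x+z)-\hat b-Db(x)z|&\le Cr^{\gamma+2\delta}(h+|z|^2/r^2),\\
\|a(x+z)-\hat a-Da(x)z\|&\le Cr^{\gamma+1+2\delta}(h+|z|^2/r^2),\\
|Db(x)z|\,|\nabla\psi(x+z)-\nabla\psi(x)|&\le Cr^{s+\nu+7\delta}|z|^2/r^2,\\
\|Da(x)z\|\,|D^2\psi(x+z)-D^2\psi(x)|&\le Cr^{s+\nu+10\delta}N_t(x)\,|z|(|z|+\ell)/r^2 .
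\end{align*}
Let $F_0(z)=Db(x)z\cdot\nabla\psi(x)+\frac12Da(x)z:D^2\psi(x)$. Then
\[
|F(z)-F_0(z)|\le Cr^{s+\nu+10\delta}(1+N_t(x))(h+|z|^2/r^2).
\]
The map $F_0$ is linear, with norm at most $Cr^{s+\nu-1+7\delta}$. By \eqref{Z}, for $u<t$,
\[
|\ee[\1_{\{u<T\}}F_0(Z_u)]|\le Chr^{s+\nu+7\delta},\qquad\ee[\1_\BB|\phi(x+Z_u)|]\le Chr .
\]
Also, \eqref{step} implies
\begin{align}\label{frozen}
\ee|Z_u-\sigma(x)W_u|\le Chr,\quad u\le t .
\end{align}
With $\Phi(w)=\phi(x+\sqrt t\,\sigma(x)w)$, and since $r\le r^{s+\nu}$, these bounds combine to
\begin{align}\label{half1}
|\psi(x)-\ee\psi(Y)-t\bar\mu(\Phi)|\le Cthr^{s+\nu+10\delta}(1+N_t(x)).
\end{align}

We turn to the corrector. Splitting according to $\BB$, we find
\[
\sqrt t\,\ee\|\sigma(Y)-\sigma(x)\|\le C\sqrt t\,r^{\nu/2+\delta}\ell+C\ell\,\pp(\BB)^{1/2}\le Chr^{1+\delta}.
\]
With \eqref{frozen}, this shows that $Y+\sqrt t\,\sigma(Y)w$ and $x+\sigma(x)(W_t+\sqrt t\,w)$ differ in $L^1$ by at most $Chr^{1+\delta}(1+|w|)$. Since $\phi$ is $1$-Lipschitz, $|\ee S_t(Y)-(\mu_1*\mm)(\Phi)|\le Chr^{1+\delta}$. Now $S_t(x)=\mm(\Phi)$, so \eqref{conv} gives
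\[
|S_t(x)-\ee S_t(Y)-\phi(x)+\bar\mu(\Phi)|\le Chr^{1+\delta}.
\]
Multiply this by $t$ and add it to \eqref{half1}.
\end{proof}

Assumption \ref{A3} says nothing about the scheme outside $B_R$. The next lemma uses a cutoff for which that region contributes with a known sign.

\begin{lm}\label{lm-cut}
We have
\[
|\pi_\tau(\phi)|\le CR^{-\beta}+C\int_{B_R}\tau V^{\theta+s+\nu+10\delta}(1+N_\tau)\,\dd\pi_\tau .
\]
\end{lm}

\begin{proof}
For $x\in B_R$, \eqref{step} holds with $t=\tau$ and $h=\tau r^\theta$. On $B_R$ we have $|S_\tau|\le CR$, and $\tau R\le CR^{1-\nu}\le CR^s$. Hence $|\Psi_\tau|\le H:=C_2R^s$ there. Let $\zeta_R=\zeta(\cdot/R)$, where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ on $B_{1/2}$, and $\zeta=0$ outside $B_1$. Define
\[
f=\zeta_R(\Psi_\tau+H)\ge0 .
\]
We claim that
\begin{align}\label{claim}
|f(x)-Qf(x)-\tau\phi(x)|\le C\tau hr^{s+\nu+10\delta}(1+N_\tau(x)),\quad x\in B_R .
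\end{align}

First let $|x|\le R/4$. The function $f-\Psi_\tau-H$ vanishes on $B_{R/2}$, which contains $B(x,r/8)$. Elsewhere it is bounded by $|\Psi_\tau|+CV^s$. By \eqref{Z} and \eqref{L2}, its mean at $Y$ is at most $Cr^s\pp(\BB)^{1/2}\le C\tau hr^{s+\nu}$ in absolute value. So \eqref{claim} follows from Lemma \ref{lm-step}.

Next let $R/4<|x|\le R$. Then $h\ge c$ and $r$ is comparable to $R$. Write $f=f_1+\tau\zeta_RS_\tau$. The second term and $\tau\phi$ contribute at most $C\tau R\le C\tau r^{s+\nu}$. The first term satisfies $|f_1|\le CR^s$ everywhere, and $|D^kf_1|\le Cr^{s-k+3k\delta}$ on $B(x,r/8)$ for $k=1,2$. Taylor's formula off $\BB$, together with \eqref{Z}, gives
\[
|Qf_1(x)-f_1(x)|\le Cr^{s+6\delta}(\ell/r)^2=C\tau r^{s+\nu+6\delta}.
\]
This proves \eqref{claim}.

Outside $B_R$ we have $f-Qf=-Qf\le0$. Since $\pi_\tau(f-Qf)=0$, it follows that $\int_{B_R}(f-Qf)\dd\pi_\tau\ge0$. Thus \eqref{claim} bounds $\int_{B_R}\phi\,\dd\pi_\tau$ from below. Replacing $\phi$ by $-\phi$ leaves $N_\tau$ unchanged and gives the upper bound. Finally, \eqref{mom} yields
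\[
\int_{\{|x|>R\}}|\phi|\,\dd\pi_\tau\le CR^{1-p-\nu+\delta}\le CR^{-\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
By \eqref{erg}, it suffices to prove $\WW_1(\pi_\tau,\pi)\le C\tau^\kappa$. Since $\kappa\theta<\beta$, we can choose $s$ so close to $(2-\gamma)_+$ that
\[
k:=\kappa\theta+s+\nu+10\delta<\bar p:=p+\nu-\delta .
\]
By \eqref{mom}, $\int_{B_R}V^{\bar p}\dd\pi_\tau\le C$. On $B_R$ we have $\tau V^\theta\le C(\tau V^\theta)^\kappa$. Hence Lemma \ref{lm-cut} gives
\begin{align}\label{pre}
|\pi_\tau(\phi)|\le C\tau^\kappa\Big(1+\int_{B_R}V^kN_\tau\,\dd\pi_\tau\Big).
\end{align}
Since $\ell/r\ge\sqrt\tau$, \eqref{N} gives $N_\tau\le C_\eta\tau^{-\eta}$. Taking the supremum over $\phi$, we obtain
\begin{align}\label{crude}
\WW_1(\pi_\tau,\pi)\le C_\eta\tau^{\kappa-\eta},\quad\eta\in(0,1).
\end{align}
If $\kappa<1$, apply \eqref{crude} with a slightly larger $\kappa$, and the proof is complete.

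Now let $\kappa=1$, and let $(U,U')$ be an optimal coupling of $\pi_\tau$ and $\pi$. By \eqref{crude} with $\eta=1/4$, the event $G=\{|U-U'|\le\sqrt\tau\}$ satisfies $\pp(G^c)\le C\tau^{1/4}$.

On $G$, the numbers $V(U)$ and $V(U')$ are comparable, and $B(U,V(U)/8)$ lies in $B(U',V(U')/2)$. For $y$ in the smaller ball, two applications of \eqref{lip} at the point $U'$ give
\[
|D^2\psi(y)-D^2\psi(U)|\le M(U')V(U')^{s-3+9\delta}(|y-U|+2\sqrt\tau).
\]
Since $\ell\ge\sqrt\tau$, this means that $N_\tau(U)\le CM(U')$ on $G$. On $G^c$ we use $N_\tau\le C_\eta\tau^{-\eta}$ and H\"older's inequality. Altogether,
\[
\int_{B_R}V^kN_\tau\,\dd\pi_\tau\le C\pi(V^kM)+C_\eta\tau^{-\eta}\tau^{(1-k/\bar p)/4}.
\]
By \eqref{M}, the right side is bounded once $\eta$ is small. Then \eqref{pre} gives $\WW_1(\pi_\tau,\pi)\le C\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-old}]
Assumptions 2.1--2.3 of \cite{LWWZ} imply that $\sigma$ is bounded and uniformly elliptic, that $\<x,b(x)\>\le C-c|x|^{\gamma+1}$, and that $|D^kb|\le CV^{(\gamma-k)_+}$ and $|D^k\sigma|\le CV^{((\gamma+1)/2-k)_+}$ for $k\le3$. So Assumption \ref{A1} holds with $\delta=\gamma+1$, and Assumption \ref{A2} holds for every $p$.

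Write $z=\PPP(x)$. Assumptions 2.4 and 2.5 of \cite{LWWZ} imply that $\hat\sigma$ is bounded and that, for some $\alpha_1,\alpha_2\ge1$,
\begin{gather*}
|z|\le|x|,\qquad|z-x|\le C\tau^2|x|^{\alpha_2},\qquad|b_\tau(z)-b(z)|+\|\sigma_\tau(z)-\sigma(z)\|\le C\tau V(x)^{\alpha_1},\\
|z+\tau b_\tau(z)|^2\le(1-c\tau)|z|^2+C\tau .
\end{gather*}
In view of \eqref{dict}, the first line gives Assumption \ref{A3} with $A=1$ and $\theta=\alpha_1+\alpha_2+\gamma$. Since $(\nu-\delta)_+=0$, the second line gives Assumption \ref{A4} for every $p$. Choose $p$ with $\beta>\theta$. Theorem \ref{thm-main} then covers $\tau\le\tau_0$.

For $\tau\in(\tau_0,1)$, the second line gives $\ee|Y_n|\le e^{-c\tau n/2}\ee|Y_0|+C$. Since $C\le C\tau/\tau_0$, \eqref{main} holds in this range as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}(1)]
Apply Theorem \ref{thm-main} with the exponent $p'>p$ of Lemma \ref{lm-ex}. The corresponding $\beta'$ satisfies $\kappa_*\theta\le\beta<\beta'$.
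\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-slow}]
Here $\nu>p\ge2$, $\theta=2\nu-1$, and $\tau=R^{1-2\nu}$. By Lemma \ref{lm-ex}, Proposition \ref{prop-erg} applies, and $p$ may be increased slightly while keeping $p<\nu$. It is therefore enough to show that, for all small $s,\eta>0$,
\begin{align}\label{goal}
|\pi_\tau(\phi)|\le C\tau^{-\eta}R^{s+1-p-\nu}.
\end{align}

Put $t(x)=\tau\chi(x)$ and $h=t(x)V(x)^\nu$. By \eqref{chi}, $c\tau\le h\le C\tau^{1-\nu/\theta}$. A step of the SEM from $x$ has the law of $Y=x+t(x)b(x)+\sigma(x)W_{t(x)}$. Hence Lemma \ref{lm-step} applies at every $x\in\rr^d$ with $t=t(x)$, and $N_{t(x)}(x)\le C\tau^{-\eta}$.

We use the test function $f(y)=\Psi_{t(y)}(y)$, which satisfies $|f|\le CV$. To apply the lemma we must estimate the mean of
\[
I=f(Y)-\Psi_{t(x)}(Y)=t(Y)\big(S_{t(Y)}(Y)-S_{t(x)}(Y)\big)+\big(t(Y)-t(x)\big)S_{t(x)}(Y).
\]
We have $|D^k\chi|\le C\chi V^{-k}$ for $k=1,2$. Thus, off $\BB$ and with $Z=Y-x$,
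\begin{gather*}
|t(Y)-t(x)-\nabla t(x)\cdot Z|\le Ct(x)|Z|^2/r^2,\qquad|S_{t(Y)}(Y)-S_{t(x)}(Y)|\le C\ell|Z|/r,\\
|S_{t(x)}(Y)-\tfrac12\phi(x)|\le C(|Z|+\ell).
\end{gather*}
It follows that $|I-\frac12\phi(x)\nabla t(x)\cdot Z|\le Ct(x)(|Z|^2+\ell^2)/r$ off $\BB$. By \eqref{Z}, $|\ee[I\1_{\BB^c}]|\le Ct(x)hr$. Also $\ee I^2\le C\tau^2r^2$ and $\pp(\BB)\le C\tau^2$, so $\ee[|I|\1_\BB]\le C\tau^2r$. We conclude that
\[
|\tau^{-1}(f-Qf)-\phi|\le C\tau^{1-\eta}\chi^2V^{s+2\nu}+C(1-\chi)V+C\tau V .
\]

By \eqref{mom} and \eqref{chi}, $\pi_\tau(\chi V^{p+\nu})\le C$. Considering $V\le R$ and $V>R$ separately, we find
\[
\tau\chi V^{s+\nu-p}\le C\tau R^{s+\nu-p}=CR^{s+1-p-\nu},\qquad(1-\chi)V\le CR^{1-p-\nu}\chi V^{p+\nu}.
\]
The second bound uses $1-\chi\le(V/R)^\theta$ and $\theta\ge p+\nu-1$. The latter also gives $\tau\le R^{1-p-\nu}$. Integrating against $\pi_\tau$ proves \eqref{goal}.
\end{proof}

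\section{Lower Bounds and Proof of Theorem \ref{thm-sharp}(2)}\label{sec5}

In this section $\delta=0$, $d=m\ge2$, and the scheme is the TEM or the PEM with admissible parameters. We first show that both schemes are essentially confined to radius $R$.

\begin{lm}\label{lm-conf}
For every $q\ge2$, $\pi_\tau(V^q)\le C_qR^q$.
\end{lm}

\begin{proof}
For the PEM, $QV^q\le C_qR^q$ everywhere. For the TEM, \eqref{chi} gives $\|\hat\sigma\|^2\le CR^{\nu+2}$ on $B_R$, and $\|\hat\sigma\|^2\le CR^\nu|x|^2(R/|x|)^\nu$ outside $B_R$. By Assumption \ref{A4} and \eqref{gauss},
\[
(QV^q)^{2/q}\le(1-c\tau R^\nu)V^2+C_q\tau R^{\nu+2},
\]
where we may assume $c\tau R^\nu\le1$. For $Y_0=0$, Minkowski's inequality gives $\sup_n\ee V(Y_n)^q\le C_qR^q$. Now let $n\to\infty$.
\end{proof}

We next construct a family of equations. Write $r=|x|$ and $\xi=x_1/|x|$. Let $\Delta_S$ and $\nabla_S$ be the Laplacian and gradient of the unit sphere, acting on the angular variable. Then
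\begin{align}\label{sphere}
\Delta_S\xi=-(d-1)\xi,\qquad|\nabla_S\xi|^2=1-\xi^2 .
\end{align}
For $\alpha>p$ and small $\varepsilon>0$, let
\[
L_0=\Delta-x\cdot\nabla\quad\text{for }r\le1,\qquad L_0=\tfrac12r^\nu\big((r\partial_r)^2-\alpha r\partial_r+\varepsilon\Delta_S\big)\quad\text{for }r\ge2 .
\]
For $1<r<2$, take a convex combination of the two with a smooth radial weight. Fix a nonzero $\zeta\in C_c^\infty((1,2))$ with $0\le\zeta\le1$. For a sequence $\be=(e_j)_{j\ge2}$ in $\{0,1\}$, define
\[
L_\be=L_0+\frac\varepsilon4\sum_{j\ge2}e_j\,\zeta(2^{-j}r)\,r^\nu\Big(\frac{\xi}{d-1}\Delta_S-\nabla_S\xi\cdot\nabla_S\Big).
\]
Let $b$ and $a$ be the coefficients of $L_\be$, and let $\sigma=a^{1/2}$. We denote the corresponding invariant measures and numerical kernel by $\pi^\be$, $\pi^\be_\tau$, and $Q_\be$.

\begin{lm}\label{lm-fam}
For small $\varepsilon$, these equations satisfy Assumptions \ref{A1} and \ref{A2} with $\delta=0$ and a constant $K$ independent of $\be$. The law of $|x|$ under $\pi^\be$ does not depend on $\be$. It has density $c_0r^{-1-\alpha-\nu}$ on $[2,\infty)$, with $c_0>0$. Let $\varrho>0$ solve $\varrho^2+\alpha\varrho=\varepsilon(d-1)$. There are $\phi\in C_c^\infty(\rr^d)$ and $c_1>0$ such that, for all $\be$,
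\begin{align}\label{code}
\pi^\be(\phi)=c_1\sum_{j\ge2}e_j2^{-j(\alpha+\varrho)} .
\end{align}
\end{lm}

\begin{proof}
In Cartesian coordinates,
\[
(r\partial_r)^2=xx^T:D^2+x\cdot\nabla,\qquad\Delta_S=(r^2I-xx^T):D^2-(d-1)x\cdot\nabla .
\]
For $r\ge2$, the matrix $r^{-\gamma-1}a$ therefore has radial eigenvalue $1$ and tangential eigenvalues in $[\varepsilon/2,3\varepsilon/2]$. Assumption \ref{A1} follows by scaling. In the same region,
\[
2\<x,b\>+(p-1)\|\sigma\|^2=(p-\alpha+O(\varepsilon))r^{\gamma+1},
\]
which gives Assumption \ref{A2}.

On radial functions, $L_\be$ acts as an operator $a_1(r)\partial_r^2+b_1(r)\partial_r$ that does not depend on $\be$. Test invariance with radial functions whose derivative lies in $C_c^\infty((0,\infty))$. This shows that the radial density $\rho$ solves $(a_1\rho)'=b_1\rho$, which determines it. For $r\ge2$ we have $a_1=\frac12r^{\nu+2}$ and $b_1=\frac12(1-\alpha)r^{\nu+1}$, so $\rho=c_0r^{-1-\alpha-\nu}$.

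Let $F$ be smooth, with $F=0$ for $r\le2$ and $F=r^{-\varrho}\xi$ for $r\ge3$. By the choice of $\varrho$, the function $\phi=L_0F$ vanishes for $r\ge3$. By \eqref{sphere}, the angular operator in the definition of $L_\be$ sends $\xi$ to the constant $-1$. Hence
\[
L_\be F=\phi-\frac\varepsilon4\sum_{j\ge2}e_j\,\zeta(2^{-j}r)\,r^{\nu-\varrho}.
\]
Since $F$ is bounded and $L_\be F\in L^1(\pi^\be)$, It\^o's formula for the stationary solution gives $\pi^\be(L_\be F)=0$. Integrating the radial sum against $\rho$ proves \eqref{code}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}(2)]
Since $\beta=\min\{p,p+\nu-1\}$, at least one of the following three cases occurs. In each case we fix $\alpha$ and $\varepsilon$ first, and then any admissible $A$. All constants are uniform in $\be$.

\emph{Case 1: $\kappa\theta>p$.} We exhibit equations that the scheme cannot tell apart, a standard device in information-based complexity \cite{Nov88}. Choose $\alpha>p$ and $\varepsilon,\iota>0$ with $(1+\iota)(\alpha+\varrho)<\kappa\theta$, and take $\phi$ from Lemma \ref{lm-fam}.

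Suppose that $\be$ and $\be'$ agree at all indices below $j$. Then $Q_\be(x,\cdot)=Q_{\be'}(x,\cdot)$ for $|x|\le2^j$. By \eqref{erg}, the function $u=\sum_{n\ge0}(Q_{\be'}^n\phi-\pi_\tau^{\be'}(\phi))$ satisfies $|u|\le CV/\tau$. Lemma \ref{lm-conf} then gives
\begin{align}\label{blind}
\begin{split}
|\pi_\tau^\be(\phi)-\pi_\tau^{\be'}(\phi)|&=|\pi_\tau^\be((Q_\be-Q_{\be'})u)|\\
&\le\frac C\tau\int_{\{|x|>2^j\}}V\dd\pi_\tau^\be\le C_qR^{\theta+q}2^{-j(q-1)}.
\end{split}
\end{align}
In particular, $\pi^\be_\tau(\phi)$ is continuous in $\be$ for the product topology.

Let $\tau_j$ be the step-size for which $R^{1+\iota}=2^j$. For $\tau=\tau_j$ and $q$ large, the right side of \eqref{blind} is $o(2^{-j(\alpha+\varrho)})$. By \eqref{code}, changing only $e_j$ changes $\pi^\be(\phi)$ by $c_12^{-j(\alpha+\varrho)}$. So for large $j$, of any two sequences that differ only at $j$, at least one belongs to
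\[
E_j=\big\{\be:|\pi^\be_{\tau_j}(\phi)-\pi^\be(\phi)|\ge\tfrac13c_12^{-j(\alpha+\varrho)}\big\}.
\]
Under fair coin tossing, $E_j$ thus has probability at least $1/2$, and so does $\limsup_jE_j$. For any $\be$ in the latter set,
\[
\WW_1(\pi^\be_{\tau_j},\pi^\be)\ge c\,\tau_j^{(1+\iota)(\alpha+\varrho)/\theta}
\]
for infinitely many $j$. The exponent is less than $\kappa$.

\emph{Case 2: $\kappa\theta>p+\nu-1$.} Choose $\alpha>p$ and $\iota>0$ with $(1+\iota)(\alpha+\nu-1)<\kappa\theta$, and take $\be=0$. The function $\phi(x)=(|x|-R^{1+\iota})_+$ is $1$-Lipschitz. By Lemma \ref{lm-fam}, $\pi(\phi)=cR^{-(1+\iota)(\alpha+\nu-1)}$. By Lemma \ref{lm-conf}, $\pi_\tau(\phi)$ decays faster than any power of $R$. The claim follows.

\emph{Case 3: $\kappa>1$.} We compute the first error term, as in \cite{TT90}. Use the construction with $\max\{p,3\theta\}$ in place of $p$, and take $\be=0$. By rotation invariance and the equation for $\rho$, the density of $\pi$ on $B_1$ is a positive multiple of $e^{-|x|^2/2}$.

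Let $F$ be smooth with compact support in $\{0<|x|<1\}$. By \eqref{Z}, $|QF|\le C(\tau V^\nu)^3$ for $2\le|x|\le R$. By \eqref{mom}, $\pi_\tau(|x|>R)\le C\tau^3$. So the region $|x|\ge2$ contributes $O(\tau^3)$ to $\pi_\tau(QF-F)$.

For $|x|\le2$, we have $QF=F+\tau\hat LF+\frac12\tau^2\hat L^2F+O(\tau^3)$, where $\hat L$ has the constant coefficients $\hat b(x)$ and $\hat\sigma(x)\hat\sigma(x)^T$. On $B_1$, $L=\Delta-x\cdot\nabla$, and the square of $L$ with frozen coefficients is $L^2+2\Delta-x\cdot\nabla$. Therefore
\[
QF-F=\tau LF+\tau^2\big(\tfrac12L^2F+w\,(2\Delta F-x\cdot\nabla F)\big)+O(\tau^3),
\]
where $w=\frac12$ for the PEM and $w=\frac12-A\nu|x|^\theta/\theta$ for the TEM.

Integrate this against $\pi_\tau$. We have $\pi(LF)=\pi(L^2F)=0$, and $\pi_\tau\to\pi$ weakly by part (1). After integration by parts,
\[
\lim_{\tau\to0}\frac{\pi(LF)-\pi_\tau(LF)}\tau=\int F\,\big(2\Delta w-3x\cdot\nabla w+(|x|^2-d)w\big)\dd\pi .
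\]
The bracket is a linear combination of powers of $|x|$, and the highest power has a nonzero coefficient. So the limit is nonzero for some $F$. Since $LF$ is Lipschitz, $\WW_1(\pi_\tau,\pi)\ge c\tau$ for small $\tau$.
\end{proof}

\end{document}
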